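# Polylogarithmic Regret for Almost Every Average Loss in Online Convex Optimization with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with long-term constraints, a decision may be infeasible as long as the constraints hold in total. This freedom is normally used to avoid projections. We show that it can also reduce regret exponentially on adversarial sequences. We give an algorithm for general normed spaces whose cumulative violation is never positive and whose regret is $O(\sqrt V)$, where $V$ is the gradient variation. Under a nondegeneracy condition that involves only the average loss in hindsight, its regret is $O(\log V)$, and $O(1)$ for affine constraints. For strongly convex constraints, the condition says only that the constraints bind. The logarithm is optimal. Under the same condition, always-feasible algorithms incur $\Omega(\sqrt V)$ regret, as does the mirror-prox method of Qiu, Wei and Kolar. An extension covers all strictly feasible $C^2$ convex constraints that leave room for violation. It achieves $O(\log^{3/2}T)$ regret on every sequence of linear losses whose average avoids a fixed closed null set, with a constant that depends on the average.

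## 1 Introduction

In each of $T$ rounds, a learner picks $x_t$ from a convex compact set $\mathcal X_0\subset\mathbb R^d$ and then sees a convex loss $f^t$. Fixed convex functions $g_1,\dots,g_K$ define the feasible set $\mathcal X=\{x\in\mathcal X_0: g_k(x)\le0\ \forall k\}$. Let $\bar f=\frac1T\sum_tf^t$ and $x^*\in\arg\min_{\mathcal X}\bar f$. Performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[f^t(x_t)-f^t(x^*)\big],\qquad \mathrm{Violation}(T,k)=\sum_{t=1}^Tg_k(x_t).$$

Mahdavi et al. (2012) proposed this model to save computation. Qiu, Wei and Kolar (2020) obtained $O(1)$ violation together with regret of order $\sqrt V$, up to a smoothness term, where

$$V=V_*(T)=\sum_{t=1}^T\max_{x\in\mathcal X_0}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|_*^2 .$$

This is the instance-dependent rate of methods that project onto $\mathcal X$ in every round. Their virtual queue, however, retains at most one round of unused slack. The definition of violation allows a learner to keep all of it. We therefore ask:

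> *Can a learner that spends its unused slack obtain instance-dependent regret that no always-feasible learner can match?*

It can, and for linear losses this is the generic situation. Our learner has high regret only when it hesitates between distant decisions. While it hesitates it stays away from the boundary and accumulates slack. Its regret is roughly the square root of that slack, whereas spending the slack returns a linear amount if the constraints end up binding.

| Work | Condition for the rate | Regret | Violation |
|---|---|---|---|
| Yu and Neely (2020) | Slater | $\sqrt T$ | $O(1)$ |
| Qiu et al. (2020) | Slater, smoothness | $\sqrt V+1$ | $O(1)$ |
| Huang et al. (2017) | curved set, linear losses, all prefix averages far from $0$ | $\log T$ | feasible |
| Tsuchiya and Ito (2024) | i.i.d. losses, curvature or a corner at $x^*$ | $\log T$ | feasible |
| **Theorem 1(b)** | positive gap in hindsight | $\log V$ | $\le0$ |
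| **Theorem 1(c)** | the same, affine constraints | $1$ | $\le0$ |
| **Theorem 5** | $C^2$ constraints, linear losses, almost any average | $\log^{3/2}T$ | $\le0$ |
| **Theorem 3(a)** | positive gap in hindsight | $\Omega(\sqrt V)$ | feasible |

*Table 1: Comparison with earlier bounds. The gap is defined in Section 2.*

**Contributions.**

- We achieve $O(\log V)$ regret, and $O(1)$ regret for affine constraints, under a condition on $\bar f$ alone. The losses need no curvature and may come in any order. The bound $O(\sqrt V)$ holds even when the condition fails.
- We show that the logarithm is necessary. We also show that the clipped violation $\sum_t[g_k(x_t)]_+$ needed to escape $\sqrt V$ regret is of order exactly $\sqrt V$.
- For general $C^2$ constraints and linear losses, we obtain polylogarithmic regret for almost every value of the average loss.

### 1.1 Related Work

Long-term constraints were studied by Mahdavi et al. (2012), Jenatton et al. (2016) and Yu and Neely (2020). Qiu et al. (2020) brought the gradient-variation bounds of Chiang et al. (2012) to this model. Logarithmic regret is known for strongly convex losses (Yuan and Lamperski, 2018).

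The closest results derive fast rates from the shape of $\mathcal X$. Huang et al. (2017) prove logarithmic regret on curved sets when every prefix of the loss vectors has an average bounded away from zero. They also prove bounded expected regret on polytopes for stochastic losses. Molinaro (2020) treats curved sets under other conditions that exclude cancellation. Tsuchiya and Ito (2024) need only local curvature, but assume i.i.d. losses, and pay $\sqrt{C\log T}$ for a total corruption $C$. All these results restrict how the sequence unfolds. Theorem 3(a) shows that feasible algorithms need such a restriction.

We use several known devices:

- optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013);
- barrier and hybrid regularizers (Abernethy et al., 2008; Bubeck et al., 2018);
- self-tuned regularization (de Rooij et al., 2014; Orabona and Pál, 2018).

Redistributing unused capacity is familiar from re-solving in revenue management (Jasin and Kumar, 2012). Our last step resembles the self-bounding arguments used for stochastic losses (Gaillard et al., 2014), with the value of saved slack replacing the stochastic assumption.

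## 2 Problem Setup

The learner knows $T$ and $g=(g_1,\dots,g_K)$, and sees all of $f^t$ after round $t$. We set $f^0=0$. Vector inequalities and minima are coordinatewise.

**Assumption 1.**

a) $\mathcal X$ is nonempty, and $\mathcal X_0$ has diameter $D>0$ in a norm $\|\cdot\|$. We are given a continuous $\rho$-strongly convex function $\omega:\mathcal X_0\to[0,1]$.

b) Each $f^t$ is convex and differentiable, with $\|\nabla f^t\|_*\le F$ on $\mathcal X_0$.

c) Each $g_k$ is convex and differentiable, and is scaled so that $|g_k|\le1$ on $\mathcal X_0$.

Strong convexity at a midpoint gives $D^2\le8/\rho$. Slater's condition, that $g(\breve x)<0$ for some $\breve x\in\mathcal X_0$, is assumed only where stated.

For $b\in\mathbb R^K$ and $A\subseteq[K]$, let

$$\mathcal X(b)=\{x\in\mathcal X_0:g(x)\le b\},\qquad \mathcal X_A=\{x\in\mathcal X_0:g_k(x)\le0\ \forall k\in A\}.$$

Write $B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ for the Bregman divergence of $h$, and put

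$$C_A(y,x)=\sum_{k\in A}\Big[B_{g_k}(y,x)+\big(g_k(y)-g_k(x)\big)^2\Big].$$

**Definition (rigidity and gap).** Fix $\sigma>0$ and a set $U\subseteq\mathcal X_0$ with at least two points. Call $A$ *rigid* if $C_A(y,x)\ge\sigma\|y-x\|^2$ for all $x,y\in U$. The *gap* is

$$\Delta=\min_{A\text{ not rigid}}\Big[\bar f(x^*)-\min_{\mathcal X_A}\bar f\Big].$$

Until Section 6 we take $U=\mathcal X_0$.

A rigid family of constraints detects every displacement, through either slope or curvature. The gap is positive when keeping only a non-rigid family would lower the optimal value. The empty set is not rigid, so $0\le\Delta\le FD$. If $\Delta>0$, then $[K]$ is rigid. Two examples follow.

a) *Strongly convex constraints.* If each $g_k$ is $2\sigma$-strongly convex, every nonempty $A$ is rigid. Hence $\Delta=\min_{\mathcal X}\bar f-\min_{\mathcal X_0}\bar f$.

b) *Affine or quadratic constraints.* Let $\nabla g_k(x)=M_kx+a_k$ with $M_k\succeq0$. Let $L_A$ be the span of the vectors $a_k$ and the ranges of $M_k$ for $k\in A$. With $h=y-x$ and $m=(x+y)/2$,
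$$C_A(y,x)=\sum_{k\in A}\big[\tfrac12h^\top M_kh+\langle M_km+a_k,h\rangle^2\big].$$
By compactness, one $\sigma>0$ makes every $A$ with $L_A=\mathbb R^d$ rigid. Moving orthogonally to $L_A$ leaves the constraints in $A$ unchanged. So if $x^*$ is interior to $\mathcal X_0$, then $\Delta>0$ unless $\nabla\bar f(x^*)$ lies in one of the finitely many proper subspaces $L_A$.

## 3 Algorithm

The algorithm maintains an *allowance* $b_t\ge0$ and plays in $\mathcal X(b_t)$. Its parameters are $N\ge1$ and $\beta\in[0,1]$. Put $\Lambda=\log(3N)$ and

$$\phi(v)=v\log v-v+1-\frac{\log v}{\Lambda},\qquad R(x,b)=\omega(x)+\frac1K\sum_{k=1}^K\phi\Big(\frac{b_k-g_k(x)+1/N}{3}\Big).$$

On $[\frac1{3N},1]$, the function $\phi$ is convex and nonincreasing, with values in $[0,2]$. So on $\{(x,b):x\in\mathcal X_0,\ g(x)\le b\le\mathbf 1\}$, the function $R$ is jointly convex, is nonincreasing in $b$, and takes values in $[0,3]$.

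**Algorithm 1 (Regularized leader with an allowance).** Set $S_0=0$, $\theta_1=0$, $b_1=0$. For $t=1,\dots,T$:

1. Play $x_t\in\arg\min_{x\in\mathcal X(b_t)}\ \langle S_{t-1},x\rangle+f^{t-1}(x)+\theta_tR(x,b_t)$.
2. Observe $f^t$. Set $\ell_t=\nabla f^t(x_t)$ and $S_t=S_{t-1}+\ell_t$.
3. With $P_t(x,b)=\langle S_t,x\rangle+\theta_tR(x,b)$, set
$$\zeta_t=P_t(x_t,b_t)-\min_{x\in\mathcal X(b_t)}P_t(x,b_t),\qquad\theta_{t+1}=\theta_t+\zeta_t .$$
4. Compute the slack $s_t=b_t-g(x_t)$ and set $b_{t+1}=\min\{b_t+s_t/(2T),\ \beta\mathbf 1\}$.

**Remark 1.** Each round solves two convex programs involving $g$, which costs more than the mirror steps of Qiu et al. (2020). The extra computation alone does not explain the better regret, since Theorem 3 places no limit on computation.

## 4 Main Results

The upper bounds hold for each individual sequence, so the adversary may be adaptive.

**Theorem 1 (Regret).** *Under Assumption 1, Algorithm 1 satisfies the following.*

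*(a) $\mathrm{Regret}(T)\le18\sqrt{V/\rho}$.*

*(b) Suppose $\Delta>0$, $V\le4F^2N$, and either $\beta=1$ or $\beta T\Delta\ge18\sqrt{V/\rho}$. Then*
$$\mathrm{Regret}(T)\le13FD+\frac{216\,KF^2\log(3N)}{\sigma\Delta}.$$

*(c) If in addition all constraints are affine, then*
$$\mathrm{Regret}(T)\le13FD+\frac{288\,KF}{\sqrt\sigma}+\frac{432\,KF^2}{\sigma\Delta}.$$

**Theorem 2 (Constraint Violation).** *Under Assumption 1, Algorithm 1 has $\mathrm{Violation}(n,k)\le0$ and $g_k(x_n)\le\beta$ for all $n\le T$ and all $k$.*

For the lower bounds, the *disc instance* is $\mathcal X_0=\{x\in\mathbb R^2:\|x\|_2^2\le2\}$ with the single constraint $g(x)=\|x\|_2^2-1$. Here $\sigma=1$. An average loss vector $c$ has gap $(\sqrt2-1)\|c\|_2$ and Lagrange multiplier $\|c\|_2/2$.

**Theorem 3 (Lower Bounds).** *Let $1\le n<T$. In each part there is a random sequence of linear losses, drawn before play, on which every possibly randomized algorithm obeys the stated inequality.*

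*(a) Let $c^+,c^-$ have dual norm at most $F$, minimizers $x^+\ne x^-$ over $\mathcal X$, and Lagrange multipliers of $\ell_1$-norm at most $\lambda$. The losses have norm at most $F$, variation $V\le4F^2(n+1)$, and average within $2Fn/T$ of $c^+$ or $c^-$. Moreover,*
$$\mathbb E\,\mathrm{Regret}(T)+\lambda\,\mathbb E\max_k\Big[\sum_{t>n}g_k(x_t)\Big]_+\ge F\|x^+-x^-\|\sqrt{n/8}.$$

*(b) On the disc instance, let $n^{-1/2}\le\mu\le1/2$. The losses have norm at most $2$, variation $V\le4(n+1)$, and gap $\Delta\ge(\sqrt2-1)\mu$. Moreover,*
$$\mathbb E\,\mathrm{Regret}(T)+\mu\,\mathbb E[\mathrm{Violation}(T,1)]_+\ge\frac{\log(\mu^2n)}{1152\,\mu}.$$

These theorems have three consequences.

1. *The rate is optimal.* Taking $N=1+V/(4F^2)$ gives regret $O(\Delta^{-1}\log V)$ for large $V$. On the disc, Theorem 3(b) matches this whenever $V$ is large and at least $\Delta^{-3}$.

2. *Saving slack is necessary.* For linear losses the gap is $D$-Lipschitz in the average. So if $c^\pm$ have positive gap and $n$ is at most a small multiple of $T$, all sequences in Theorem 3(a) have gap bounded below. Always-feasible algorithms have $\Omega(\sqrt V)$ regret on them. So does the algorithm of Qiu et al. (2020), tuned with a common upper bound on $V$. In their notation, its queue satisfies $\sum_{t>n}g_k(x_t)\le Q_k(T+1)/\gamma=O(1)$.

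3. *The amount borrowed is optimal.* The least $\beta$ allowed in Theorem 1(b) gives clipped violation $O(\sqrt V/\Delta)$. On the disc, $\lambda$ is of order $\Delta$. For $V$ up to a small multiple of $\Delta T$, Theorem 3(a) shows that clipped violation $o(\sqrt V/\Delta)$ forces regret $\Omega(\sqrt V)$.

**Remark 2.** The choice $N=T$, $\beta=1$ needs no knowledge of $V$, $\sigma$ or $\Delta$. It leaves (a) and (c) of Theorem 1 unchanged and gives $\log T$ in (b).

## 5 Theoretical Analysis

The starting point is that the learner competes with the final enlarged set, although most of that set was unavailable in early rounds.

**Lemma 1.** *For $0\le n\le T$ and $u\in\mathcal X(b_{n+1})$, we have $\sum_{t\le n}\langle\ell_t,x_t-u\rangle\le6\theta_{n+1}$.*

The allowance grows in the direction of the current slack. Removing that slack would raise the regularized objective by at most $2\theta_t$. By convexity, adding a $1/(2T)$ fraction of it lowers the objective by only about $\theta_t/T$. Complete proofs of the lemmas are in Appendix A.

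### 5.1 Proof Sketches

Suppose $\Delta>0$. Let $\tau_t$ be the smallest entry of $s_t$ for which $A_t=\{k:s_{t,k}\le\tau_t\}$ is rigid. Then $A_t'=\{k:s_{t,k}<\tau_t\}$ is not rigid. Put

$$\bar\tau_t=\tau_t+1/N,\qquad \Sigma=\sum_{t=1}^T\tau_t\le2T.$$

Rigidity of $A_t$ gives the regularizer curvature of order $1/(\Lambda\bar\tau_t)$. So $\theta_t$ grows quickly only when the slack is large.

**Lemma 2.** *We always have $\theta_{T+1}\le3\sqrt{V/\rho}$. If $\Delta>0$ and $V\le4F^2N$, then $\theta_{T+1}\le a+\sqrt{M(\Sigma+1)}$ with*
$$(a,M)=\big(2FD,\ 12K\Lambda F^2/\sigma\big).$$
*For affine constraints, this also holds with $(a,M)=\big(2FD+48KF/\sqrt\sigma,\ 24KF^2/\sigma\big)$.*

Non-rigidity of $A_t'$ makes the same slack valuable in hindsight.

**Lemma 3.** *For any $U$, if $\Delta>0$, then some $u\in\mathcal X(b_{T+1})$ satisfies $T[\bar f(x^*)-\bar f(u)]\ge\Delta\min\{\Sigma/2,\beta T\}$.*

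#### 5.1.1 Proof of Theorem 1 and Theorem 2

Convexity, Lemma 1 with $u=x^*$, and Lemma 2 give Theorem 1(a). Taking $u$ from Lemma 3 instead gives

$$\mathrm{Regret}(T)\le6\theta_{T+1}-\Delta\min\{\Sigma/2,\beta T\}.\tag{1}$$

If $\beta T<\Sigma/2$, then $\beta<1$. The hypothesis then gives $\beta T\Delta\ge6\theta_{T+1}$, so the regret is nonpositive. Otherwise,

$$\mathrm{Regret}(T)\le6a+6\sqrt{M(\Sigma+1)}-\frac{\Delta\Sigma}2\le6a+\frac\Delta2+\frac{18M}\Delta .$$

Substituting the two pairs $(a,M)$ and using $\Delta\le FD$ proves (b) and (c).

For Theorem 2, note that $g(x_t)\le b_t\le\beta\mathbf 1$. Since $b_t\le\frac1{2T}\sum_{j<t}s_j$ and $s_j\ge0$, we also have

$$\sum_{t\le n}\big(b_t-s_t/2\big)\le0\qquad(n\le T).\tag{2}$$

The claim follows from $g(x_t)=b_t-s_t\le b_t-s_t/2$. ∎

## 6 Extension to General Smooth Constraints

Global rigidity can fail when the boundary has flat parts far from $x^*$. In this section the norm is Euclidean, and rigidity and the gap are defined with

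$$U=\{x\in\mathcal X_0:\|x-x^*\|\le r\},\qquad0<r\le D .$$

The learner may now accumulate regret on a distant flat part without saving anything. In that case, however, $x^*$ performs badly on some prefix, and a learner restarted at the end of that prefix recovers the loss.

We therefore add restarted experts. Their surrogate losses follow the idea of MetaGrad (van Erven and Koolen, 2016). The aggregation adapts the baseline-protecting Prod of Sani et al. (2014) and the multi-scale weights of Chen et al. (2021).

**Algorithm 2.** Run Algorithm 1 internally with $N=T$ and $\beta=1$, producing $x_t$. Let
$$I=[T]\times\{2^{-m}/(2FD):m=0,\dots,\lceil\log_2T\rceil\}.$$
Expert $i=(j,\eta_i)$ proposes $z_t^i=x_t$ for $t<j$. From round $j$ on, it runs projected gradient descent over $\mathcal X$ on the losses $f^t(z)+\eta_iF^2\|z-x_t\|^2$, with step size $1/(2\eta_iF^2(t-j+1))$. Set $p_{t,i}=\eta_iFD/|I|$ at $t=1$. In round $t$:

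1. Play $y_t=x_t+\frac12\sum_ip_{t,i}(z_t^i-x_t)$.
2. Compute $q_{t,i}=f^t(z_t^i)-f^t(x_t)$.
3. Set $p_{t+1,i}=p_{t,i}(1-\eta_iq_{t,i})e^{-\eta_i\nu_t}$, where $\nu_t\ge0$ is the least number making $\sum_ip_{t+1,i}\le1$.

The algorithm does not use $V$, $\sigma$, $r$ or $\Delta$. Its regret and violation refer to the plays $y_t$.

**Theorem 4 (Regret and Constraint Violation).** *Under Assumption 1, Algorithm 2 has $\mathrm{Violation}(n,k)\le0$ for all $n$ and $k$. Its regret exceeds that of its internal copy of Algorithm 1 by at most $FD/2$. If $\Delta>0$ and $T\ge2$, then*
$$\mathrm{Regret}(T)\le C\log^{3/2}T,$$
*where $C$ depends only on $F,D,\rho,K,\sigma,r$ and a positive lower bound on $\Delta$.*

**Theorem 5 (Almost Every Average Loss).** *Suppose also that the $g_k$ are $C^2$, that Slater's condition holds, and that $\mathcal X\subset\operatorname{int}\mathcal X_0$. Then there is an open set $\mathcal G\subseteq\mathbb R^d$ with Lebesgue-null complement such that the following holds. For each compact $\mathcal C\subset\mathcal G$ there is a constant $C$ for which Algorithm 2 has regret at most $C\log^{3/2}T$, for every $T\ge2$ and every sequence of linear losses of norm at most $F$ whose average lies in $\mathcal C$.*

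Theorem 5 assumes no curvature. Theorem 3(a), with $c^\pm\in\mathcal G$ and $n$ a small multiple of $T$, shows that an always-feasible algorithm cannot satisfy such a statement with any rate $o(\sqrt T)$. Both theorems are proved in Appendix B.

## 7 Conclusion

With long-term constraints, fast rates previously tied to stochastic or prefix conditions follow from a condition on the average loss alone. Under global rigidity, we determined the optimal dependence on $V$ of both the regret and the clipped violation. Three points remain open: the factor $\sqrt{\log T}$ between Theorems 3(b) and 4, whether the horizon must be known, and whether one linearization of the constraints per round suffices.

## A Proofs for Section 5

### A.1 Preliminary Lemma

Let $m_t=\nabla f^{t-1}(x_t)$ and $\delta_t=\|\ell_t-m_t\|_*$. Then $\delta_t\le2F$ and $\sum_t\delta_t^2\le V$. On $\mathcal X(b_t)$ define the convex function

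$$H_t(y)=\langle S_{t-1}+m_t,\,y-x_t\rangle+\theta_t\big[R(y,b_t)-R(x_t,b_t)\big].$$

Since $P_t(y,b_t)-P_t(x_t,b_t)=H_t(y)+\langle\ell_t-m_t,y-x_t\rangle$, we have

$$0\le\zeta_t\le\max_{y\in\mathcal X(b_t)}\big\{\delta_t\|y-x_t\|-H_t(y)\big\}.\tag{3}$$

**Lemma 4.** *For $y\in\mathcal X(b_t)$, we have $H_t(y)\ge\frac12\theta_t\rho\|y-x_t\|^2$. If $\Delta>0$ (for any $U$) and $E=C_{A_t}(y,x_t)^{1/2}$, then*
$$H_t(y)\ge\frac{\theta_tE^2}{6K\Lambda\bar\tau_t}.$$
*If moreover the constraints are affine, then*
$$H_t(y)\ge\frac{\theta_tE^2}{6K(\bar\tau_t+E)} .$$

*Proof.* Let $v_k(x)=(b_{t,k}-g_k(x)+1/N)/3$ and $\psi_k=\phi\circ v_k$. Compare the objective of Step 1 at its minimizer $x_t$ and at $x_t+\epsilon(y-x_t)$. Bound the change in $\omega$ by strong convexity, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives

$$H_t(y)\ge\theta_t\Big[\frac\rho2\|y-x_t\|^2+\frac1K\sum_kB_{\psi_k}(y,x_t)\Big],$$

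in which every term is nonnegative.

Fix $k\in A_t$. Write $v=v_k(x_t)\le\bar\tau_t/3$, $v'=v_k(y)$ and $e=g_k(y)-g_k(x_t)=3(v-v')$. The chain rule gives

$$B_{\psi_k}(y,x_t)=B_\phi(v',v)-\tfrac13\phi'(v)B_{g_k}(y,x_t).$$

Because $v,v'\le1$, we have $-\phi'(v)\ge1/(\Lambda v)$. The logarithmic part of $\phi$ also gives

$$B_\phi(v',v)\ge\frac1\Lambda\int_v^{v'}\frac{w-v}{vw}\,dw\ge\frac{(v'-v)^2}{2\Lambda v}.$$

Hence $B_{\psi_k}(y,x_t)\ge\big(B_{g_k}(y,x_t)+e^2/6\big)/(\Lambda\bar\tau_t)$. Summing over $A_t$ proves the second bound.

Finally, $\phi''(w)\ge1/w$ gives
$$B_\phi(v',v)\ge\frac{(v'-v)^2}{2\max\{v,v'\}}\ge\frac{e^2}{6(\bar\tau_t+|e|)}.$$
For affine constraints, $E^2$ is the sum of the numbers $e^2$ over $A_t$, and each $|e|\le E$. This proves the third bound. ∎

### A.2 Proof of Lemma 1

Let $\epsilon=1/(2T)$ and $y\in\mathcal X(b_{t+1})$. Consider

$$(y',b')=\frac{(y,b_{t+1})+\epsilon\,(x_t,g(x_t))}{1+\epsilon}.$$

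Since $b_{t+1}\le b_t+\epsilon s_t$ and $g(x_t)=b_t-s_t$, we have $g(y')\le b'\le b_t$. Use in turn the definition of $\zeta_t$, monotonicity of $R$ in $b$, joint convexity, and $R(x_t,g(x_t))\le R(x_t,b_t)+2$:

$$(1+\epsilon)\big[P_t(x_t,b_t)-\zeta_t\big]\le(1+\epsilon)P_t(y',b')\le P_t(y,b_{t+1})+\epsilon\big[P_t(x_t,b_t)+2\theta_t\big].$$

Thus $P_t(x_t,b_t)\le P_t(y,b_{t+1})+2\zeta_t+\theta_t/T$.

Let $\Phi_t=\min_{x\in\mathcal X(b_t)}\{\langle S_{t-1},x\rangle+\theta_tR(x,b_t)\}$, so that $\Phi_1=0$. Minimizing over $y$, and using $R\ge0$ and $\theta_t\le\theta_{t+1}$, we get

$$\Phi_t+\langle\ell_t,x_t\rangle\le P_t(x_t,b_t)\le\Phi_{t+1}+2\zeta_t+\theta_t/T .$$

Summation yields $\sum_{t\le n}\langle\ell_t,x_t\rangle\le\Phi_{n+1}+3\theta_{n+1}$. Finally, $\Phi_{n+1}\le\langle S_n,u\rangle+3\theta_{n+1}$. ∎

### A.3 Proof of Lemma 2

By (3) and Lemma 4,

$$\zeta_t\le\delta_tD\le2FD,\qquad\theta_t\zeta_t\le\delta_t^2/(2\rho).\tag{4}$$

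Hence $\theta_{T+1}^2=\sum_t(2\theta_t\zeta_t+\zeta_t^2)\le(1/\rho+D^2)V\le9V/\rho$.

Now let $\Delta>0$. Rigidity gives $E^2\ge\sigma\|y-x_t\|^2$, so (3) and Lemma 4 imply $\theta_t\zeta_t\le3K\Lambda\delta_t^2\bar\tau_t/(2\sigma)$. Also,

$$\sum_t\delta_t^2\bar\tau_t\le4F^2\Sigma+V/N\le4F^2(\Sigma+1),\qquad\sum_t\zeta_t^2\le2FD\,\theta_{T+1}.$$

Therefore $\theta_{T+1}^2\le a\theta_{T+1}+M(\Sigma+1)$ for the first pair $(a,M)$, which implies the claim.

For affine constraints, put $\bar\theta=24KF/\sqrt\sigma$ and suppose $\theta_t\ge\bar\theta$. The expression maximized in (3) is at most

$$\frac{\delta_tE}{\sqrt\sigma}-\frac{\theta_tE^2}{6K(\bar\tau_t+E)}.$$

This is nonpositive if $E\ge\bar\tau_t$, and at most $3K\delta_t^2\bar\tau_t/(\sigma\theta_t)$ otherwise. So in every round, whatever the value of $\theta_t$,
$$\theta_t\zeta_t\le\bar\theta\zeta_t+3K\delta_t^2\bar\tau_t/\sigma.$$
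Summing as before gives the second pair. ∎

### A.4 Proof of Lemma 3

If $\Sigma=0$, take $u=x^*$. Otherwise let $u_t$ minimize $\bar f$ over $\mathcal X_{A_t'}$, so that $\bar f(u_t)\le\bar f(x^*)-\Delta$.

For $k\in A_t'$ we have $g_k(u_t)\le0$. For the other $k$ we have $g_k(u_t)\le1$ and $\tau_t\le s_{t,k}$. In both cases, $\tau_tg_k(u_t)\le\min\{s_{t,k},\tau_t\}$.

Put $\alpha=\min\{1,2\beta T/\Sigma\}$ and
$$u=x^*+\frac\alpha{2T}\sum_t\tau_t(u_t-x^*).$$
This is a convex combination, because $\alpha\Sigma/(2T)\le\beta\le1$. By convexity,

$$g_k(u)\le\min\Big\{\frac1{2T}\sum_ts_{t,k},\ \beta\Big\}=b_{T+1,k},\qquad T[\bar f(x^*)-\bar f(u)]\ge\frac{\alpha\Sigma\Delta}2 .\qquad∎$$

## B Proofs for Section 6

### B.1 Lemmas for Section 6

Here $\Lambda=\log(3T)$. The notation $\lesssim$ hides constants of the kind allowed in Theorem 4.

**Lemma 5.** *Let $Q=\sum_{t,i}p_{t,i}q_{t,i}$ and $W_j=\sum_{t\ge j}\|x_t-x^*\|^2$. Then $Q\le FD$, and for every $j\in[T]$,*
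$$Q\le\sum_{t\ge j}\big[f^t(x^*)-f^t(x_t)\big]+O\big(F\sqrt{\Lambda W_j}+FD\Lambda\big).$$

*Proof.* We have $|\eta_iq_{t,i}|\le1/2$, and $\sum_ip_{t+1,i}=1$ whenever $\nu_t>0$. Using $e^a\ge1+a$,

$$\sum_ip_{t,i}q_{t,i}=\sum_i\frac{p_{t,i}-p_{t+1,i}e^{\eta_i\nu_t}}{\eta_i}\le\sum_i\frac{p_{t,i}-p_{t+1,i}}{\eta_i}-\nu_t .$$

Thus $Q\le FD-\sum_t\nu_t\le FD$.

Fix $i=(j,\eta)$. Since $p_{T+1,i}\le1$ and $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$,

$$-\sum_t\nu_t\le\sum_{t\ge j}(q_{t,i}+\eta q_{t,i}^2)+\frac{\log(1/p_{1,i})}\eta .$$

On $\alpha$-strongly convex losses with gradients bounded by $G$, projected gradient descent with $m$-th step size $1/(\alpha m)$ has regret at most $G^2(1+\log T)/(2\alpha)$ (Hazan et al., 2007). Expert $i$ has $\alpha=2\eta F^2$ and $G\le2F$. Since $q_{t,i}^2\le F^2\|z_t^i-x_t\|^2$ and $\log(1/p_{1,i})=O(\Lambda)$, we obtain

$$Q\le FD+\sum_{t\ge j}\big[f^t(x^*)-f^t(x_t)\big]+\eta F^2W_j+O(\Lambda/\eta).$$

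Choose the largest grid value $\eta\le\sqrt{\Lambda/(F^2W_j)}$. One exists because $W_j\le TD^2$. It is either within a factor two of this threshold or equal to $1/(2FD)$, and the bound follows in both cases. ∎

**Lemma 6.** *If $\Delta>0$, then for every $t$,*
$$\theta_t\|x_t-x^*\|^2\lesssim\Lambda\bar\tau_tH_t(x^*),\qquad\theta_t\zeta_t\lesssim\Lambda\bar\tau_t+\|x_t-x^*\|^2 .$$

*Proof.* Let $\alpha=r/D$ and $x'=x^*+\alpha(x_t-x^*)\in U$. Fix $k$, and put $\gamma(a)=g_k(x^*+a(x_t-x^*))$. Write $e=\gamma(1)-\gamma(0)$ and $B=B_{g_k}(x^*,x_t)=\gamma'(1)-e$.

Convexity gives $\gamma(\alpha)\ge\gamma(1)-(1-\alpha)\gamma'(1)$. Hence

$$B-B_{g_k}(x^*,x')\ge\alpha[\gamma'(1)-\gamma'(\alpha)]\ge0,\qquad\alpha e-(1-\alpha)B\le\gamma(\alpha)-\gamma(0)\le\alpha e .$$

As $|\gamma|\le1$, it follows that $(\gamma(\alpha)-\gamma(0))^2\le(|e|+\min\{B,2\})^2\le2e^2+4B$. Summing over $A_t$ gives

$$5\,C_{A_t}(x^*,x_t)\ge C_{A_t}(x^*,x')\ge\sigma\alpha^2\|x_t-x^*\|^2 .$$

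Lemma 4 with $y=x^*$ now proves the first claim.

If $\|x_t-x^*\|>r/2$, the second claim follows from (4). Otherwise, for $y\in\mathcal X(b_t)$, both $x_t$ and $y'=x_t+\frac\alpha2(y-x_t)$ lie in $U$. Since $H_t$ is convex and vanishes at $x_t$, Lemma 4 gives

$$H_t(y)\ge\frac2\alpha H_t(y')\ge\frac{\alpha\sigma\theta_t}{12K\Lambda\bar\tau_t}\|y-x_t\|^2 .$$

Then (3) yields $\theta_t\zeta_t\lesssim\Lambda\bar\tau_t$. ∎

### B.2 Proof of Theorem 4

The play $y_t$ is the midpoint of $x_t$ and a point of $\mathcal X(b_t)$. Hence $g(y_t)\le b_t-s_t/2$, and (2) gives the violation bound.

Let $\mathcal R_x$ and $\mathcal R_y$ be the regrets of $(x_t)$ and $(y_t)$. Convexity gives $\mathcal R_y\le\mathcal R_x+Q/2$. Lemma 5 then proves the second assertion.

Now let $\Delta>0$. We may replace $\Delta$ by its given lower bound. Inequality (1) uses only Lemmas 1 and 3, so

$$\mathcal R_x\le6\theta_{T+1}-\Delta\Sigma/2.\tag{5}$$

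Put $\theta^\circ=\kappa\Lambda^{3/2}$, where $\kappa\ge1$ is chosen below. Hidden constants do not depend on $\kappa$. If $\theta_T<\theta^\circ$, then (4) and (5) finish the proof.

Otherwise, let $t_0$ be the first round with $\theta_{t_0}\ge\theta^\circ$. Set $W=W_{t_0}$ and $\bar\Sigma=\sum_t\bar\tau_t=\Sigma+1$. Let $h=H_j(x^*)$ be the largest value of $H_t(x^*)$ over $t_0\le t\le T$.

By (4), $\theta_{t_0}\le\theta^\circ+2FD$. Sum the two bounds of Lemma 6 over $t\ge t_0$, using $\theta_{t+1}^2-\theta_t^2\le2\theta_t\zeta_t+2FD\zeta_t$. This gives

$$W\lesssim\Lambda\bar\Sigma h/\theta^\circ,\qquad\theta_{T+1}\lesssim\theta^\circ+\sqrt{\Lambda\bar\Sigma}+\sqrt W.\tag{6}$$

Apply Lemma 1 with $n=j-1$ and $u=x_j$, and then the definition of $H_j$:

$$\sum_{t<j}\big[f^t(x_t)-f^t(x^*)\big]\le6\theta_j+\langle S_{j-1},x_j-x^*\rangle\le9\theta_j+FD-h .$$

Lemma 5 and $W_j\le W$ therefore give

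$$2\mathcal R_y\le\mathcal R_x+(\mathcal R_x+Q)\le\mathcal R_x+9\theta_{T+1}-h+O\big(F\sqrt{\Lambda W}+FD\Lambda\big).\tag{7}$$

Insert (6) into (5) and (7). Any constant multiple of $\sqrt{\Lambda\bar\Sigma}$ is at most $\Delta\bar\Sigma/4$ plus a constant multiple of $\Lambda\le\theta^\circ$. So there is a constant $C_1$, independent of $\kappa$, with

$$\mathcal R_y\le C_1(\theta^\circ+\sqrt W)-\frac{\Delta\bar\Sigma}4,\qquad2\mathcal R_y\le C_1(\theta^\circ+\sqrt{\Lambda W})-h,\qquad h\ge\frac{W\theta^\circ}{C_1\Lambda\bar\Sigma}.$$

If $C_1\sqrt W\le\Delta\bar\Sigma/4$, the first inequality gives $\mathcal R_y\le C_1\theta^\circ$. Otherwise, the third gives $h\ge\kappa\Delta\sqrt{\Lambda W}/(4C_1^2)$. With $\kappa=\max\{1,4C_1^3/\Delta\}$, the second then gives $2\mathcal R_y\le C_1\theta^\circ$. ∎

### B.3 Proof of Theorem 5

Each function $h_A(c)=\min_{x\in\mathcal X_A}\langle c,x\rangle$ is finite, concave and Lipschitz. Alexandrov's theorem says that a finite concave function has a second-order Taylor expansion at almost every point. Fix a point $c$ at which all the $h_A$ have one. Then the minimizer $x_A=\nabla h_A(c)$ is unique. Write $x^*=x_{[K]}$.

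*Quadratic growth.* For some $L>0$ and all $w$,
$$h_A(c+w)\ge h_A(c)+\langle w,x_A\rangle-L\|w\|^2 .$$
This follows from the expansion for small $w$, and from Lipschitz continuity for the other $w$. For $x\in\mathcal X_A$, take $w=(x_A-x)/(2L)$ and use $\langle c+w,x\rangle\ge h_A(c+w)$. We get

$$\langle c,x-x_A\rangle\ge\|x-x_A\|^2/(4L).\tag{8}$$

*Rigidity.* Call $A$ *sufficient* if $h_A(c)=h_{[K]}(c)$, in which case $x_A=x^*$. We claim that for sufficient $A$ the positive semidefinite matrix

$$G_A=\sum_{k\in A}\big[\tfrac12\nabla^2g_k(x^*)+\nabla g_k(x^*)\nabla g_k(x^*)^\top\big]$$

is definite. If not, take a unit vector $w$ in its kernel, with sign chosen so that $\langle c,w\rangle\le0$. As $a\downarrow0$, we have $x^*+aw\in\mathcal X_0$ and $g_k(x^*+aw)\le o(a^2)$ for $k\in A$. Mixing with the Slater point, with weight $o(a^2)$, gives a point $x^*+aw+o(a^2)$ of $\mathcal X_A$. This contradicts (8).

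By Taylor's theorem, $C_A(y,x)=(y-x)^\top(G_A+o(1))(y-x)$ as $x,y\to x^*$. So for some $\sigma>0$ and $r\in(0,D]$, all sufficient sets are rigid on the ball of radius $2r$ about $x^*$.

*Uniformity.* For $c'$ close to $c$, every minimizer of $\langle c',\cdot\rangle$ over $\mathcal X$ is within $r$ of $x^*$, by uniqueness and compactness. So the sufficient sets remain rigid on the set $U$ associated with $c'$. For each of the finitely many other sets $A$, the difference $h_{[K]}(c')-h_A(c')$ stays bounded away from zero.

Theorem 4 thus holds with a single constant on an open neighborhood of $c$. Let $\mathcal G$ be the union of these neighborhoods. Its complement is null, and each compact subset of $\mathcal G$ is covered by finitely many of them. ∎

## C Proof of Theorem 3

**(a)** Choose $w$ with $\|w\|_*=F$ and $\langle w,x^+-x^-\rangle=F\|x^+-x^-\|$. For $t\le n$, let $\ell_t=\xi_tw$ with independent uniform signs $\xi_t$, and put $Z=\sum_{t\le n}\xi_t$. Let $(c,u)=(c^-,x^-)$ if $Z\ge0$, and $(c,u)=(c^+,x^+)$ otherwise. Set $\ell_t=c$ for $t>n$. The bounds on $V$ and on the average are immediate.

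In the first $n$ rounds, the learner has expected loss zero. The loss of $u$ in those rounds is
$$\tfrac12Z\langle w,x^++x^-\rangle-\tfrac12F\|x^+-x^-\|\,|Z| .$$
The first term has mean zero, and $\mathbb E|Z|\ge\sqrt{n/2}$ by Khintchine's inequality.

In later rounds, the multiplier $\lambda_c\ge0$ of $c$ satisfies $\langle c,x_t-u\rangle\ge-\langle\lambda_c,g(x_t)\rangle$. These rounds therefore contribute at least $-\lambda\max_k[\sum_{t>n}g_k(x_t)]_+$. Adding the two phases proves (a).

**(b)** We adapt the loss distribution of Huang et al. (2017). Draw $p$ uniformly from $[-\mu,\mu]$ and put $c=(p,\mu)$. For $t\le n$, let $\ell_t=(\xi_t,\mu)$, where given $p$ the $\xi_t$ are independent signs of mean $p$. For $t>n$, let $\ell_t=c$. The average has norm at least $\mu$, and $V\le4(n+1)$.

The feasible point $u=-c/\|c\|$ satisfies the identity

$$\langle c,x-u\rangle+\tfrac12\|c\|\,g(x)=\tfrac12\|c\|\,\|x-u\|^2 .$$

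Its first coordinate is $\chi(p)=-p/\sqrt{p^2+\mu^2}$, and $|\chi'|\ge1/(3\mu)$ on $[-\mu,\mu]$. Define $e_t(p)=\mathbb E[(x_{t,1}-\chi(p))^2\mid p]$. Given $p$, the vector $\ell_t$ has mean $c$ and is independent of $x_t$. Since $\mu\le\|c\|\le2\mu$, the left side of (b) is at least $\frac\mu2\sum_{t\le n}\mathbb E\,e_t(p)$.

Let $t_1=\lceil1/(4\mu^2)\rceil\le\mu^{-2}$. For $t_1\le t\le n$, put $\epsilon=1/(2\sqrt t)\le\mu$, and let $p\in[-\mu,0]$. The laws of one sign under $p$ and $p+\epsilon$ have $\chi^2$-divergence, and hence KL divergence, at most $4\epsilon^2/3$. So the histories before round $t$ have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently,

$$e_t(p)+e_t(p+\epsilon)\ge\tfrac14\big(\chi(p)-\chi(p+\epsilon)\big)^2\ge\frac1{144\mu^2t}.$$

Integrating over $p\in[-\mu,0]$ gives $\mathbb E\,e_t(p)\ge1/(576\mu^2t)$. Finally, $\sum_{t=t_1}^n1/t\ge\log(\mu^2n)$, which proves (b). ∎
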